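\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}

\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\allowdisplaybreaks

\begin{document}

\title[Exact coupling of a general Gaussian noise]{Exact coupling of a general Gaussian noise with fractional Brownian motion for $H\in(0,\frac12)$, and nonlinear Langevin equations}
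\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Gu and Li studied an Ornstein-Uhlenbeck process driven by a Gaussian noise $G$ whose covariance differs from that of the fractional Brownian motion $B$, with $H\in(0,\frac12)$, by a term with mixed derivative $O((ts)^{H-1})$. Their estimators have the same limits as under fractional noise. In this paper we find the reason, and it has nothing to do with the linearity of the equation. Under a nondegeneracy condition met by all their examples, $G$ and $B$ can be coupled so that their increments are identical outside a closed set of times which has Hausdorff dimension $H$ and meets at most $T^{H+o(1)}$ unit intervals of $[0,T]$. For a dissipative nonlinear drift in $\Rnum^d$, which need not be contractive, we then couple the solution driven by $G$ with the stationary solution driven by $B$ so that the two are equal on all but $T^{H+o(1)}$ unit intervals. The exponent $H$ is optimal, and the coupling of the noises fails in general for $H>\frac12$. The strong law, the functional central limit theorem and the law of the iterated logarithm follow for all measurable observables of polynomial growth. The main tool is a version of the maximal coupling that controls all the blocks of a hierarchy at once.
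\end{abstract}
\maketitle

\section{Introduction}

Chen and Zhou \cite{CZ} and Chen, Gu and Li \cite{CGL} estimate the parameter $\theta>0$ in
\begin{equation}\label{OU}
\dif X_t=-\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
for a Gaussian noise $G$ whose increments need not be stationary. They compare $R(t,s)=\E[G_tG_s]$ with the covariance $R^B(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$ of the fractional Brownian motion $B$. The assumption of \cite{CGL}, once integrated, reads as follows.

\begin{hyp}\label{h1}
The process $G$ is centered, Gaussian and continuous, $H\in(0,\frac12)$, and there is a symmetric Borel function $\Psi$ such that
\[
R(t,s)=R^B(t,s)+\int_0^t\!\!\int_0^s\Psi(u,v)\,\dif v\,\dif u,\qquad |\Psi(t,s)|\le C_H'(ts)^{H-1}.
\]
\end{hyp}

It is shown in \cite{CGL} that the least squares estimator and the moment estimator
\begin{equation}\label{ME}
\tilde\theta_T=\Big(\frac1{H\Gamma(2H)T}\int_0^TX_t^2\,\dif t\Big)^{-\frac1{2H}}
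\end{equation}
are strongly consistent, and asymptotically normal if $H<\frac38$. Chen and Li \cite{CL} reached every $H<\frac12$, with a Berry-Ess\'een bound of order $T^{-1/2}$. Discrete observations are treated in \cite{TL}. The limits do not depend on $\Psi$: for continuous observations they are those found in \cite{HNZ} for $G=B$.

These proofs compare the Hilbert spaces of $G$ and $B$, and they need $X$ to be Gaussian and the statistic to be built from quadratic functionals. Nonlinear equations have their own ergodic theory, due to Hairer \cite{Ha} and developed in \cite{PR,PTV,PP} among others, but it is built on the stationarity of the increments of the noise. One would like to know whether $G$ can be replaced by $B$ for a nonlinear equation and an arbitrary observable, and why.

We show that it can, because $G$ has \emph{exactly the same increments} as a fractional Brownian motion, except on a thin set of times. For the strongest form of this statement we use a nondegeneracy condition.

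\begin{hyp}\label{h2}
There is $c_0\in(0,1]$ such that $R-c_0R^B$ is nonnegative definite.
\end{hyp}

Besides $B$ itself, the examples of \cite{CGL} are the sub-fractional, the (normalized) bi-fractional and the generalized sub-fractional Brownian motions. With $H=H'K$ and $H'\in(0,1)$, their covariances are
\begin{align}
&t^{2H}+s^{2H}-\tfrac12\big[(t+s)^{2H}+|t-s|^{2H}\big],\label{ex1}\\
&\tfrac12\big[(t^{2H'}+s^{2H'})^K-|t-s|^{2H}\big],&&K\in(0,1),\label{ex2}\\
&(t^{2H'}+s^{2H'})^K-\tfrac12\big[(t+s)^{2H}+|t-s|^{2H}\big],&&K\in[1,2).\label{ex3}
\end{align}
For $H<\frac12$ they satisfy both hypotheses (Lemma~\ref{examples}), and so do their convex combinations.

Given a coupling of $G$ and $B$, let $\cK$ be the set of $t>0$ such that $G-B$ is constant on no neighborhood of $t$. It is closed in $(0,\infty)$. Let $N_T$ be the number of integers $0\le k<T$ such that $G-B$ is not constant on $[k,k+1]$.

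\begin{thm}\label{thm noise}
Under Hypotheses~\ref{h1} and \ref{h2} there is a coupling of $G$ and $B$ such that
\begin{equation}\label{main bound}
P\big(G-B\text{ is not constant on }[t,t+\ell]\big)\le C\Big(\frac\ell t\Big)^{1-H}\sqrt{1+|\log t|}\qquad\text{for all }t,\ell>0.
\end{equation}
Almost surely, $\cK\cap U$ has Hausdorff dimension $H$ for every open set $U$ that meets $\cK$, and $N_T=o(T^H\log^2T)$.
\end{thm}

Thus $G$ is a fractional Brownian motion plus a random devil's staircase. Without Hypothesis~\ref{h2} we obtain a version on a finite horizon, and a decomposition of a more familiar kind.

\begin{thm}\label{thm degenerate}
Assume only Hypothesis~\ref{h1}.
\begin{enumerate}
\item For each integer $T\ge2$ there is a coupling of $G$ and $B$ with $\E N_T\le CT^H(\log T)^{3/2}$.
\item There is a jointly Gaussian coupling with $G_t=B_t+\int_0^t\xi_s\,\dif s$ and $\E\xi_t^2\le Ct^{2H-2}(1+|\log t|)$.
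\end{enumerate}
\end{thm}

Next consider the equation in $\Rnum^d$
\begin{equation}\label{SDE}
\dif X_t=b(X_t)\,\dif t+\sigma\,\dif G_t,\qquad X_0=x_0,
\end{equation}
where $G$, and likewise $B$, now consists of $d$ independent copies of the scalar process.

\begin{hyp}\label{h3}
The matrix $\sigma$ is invertible, $b$ is of class $C^1$, and for some $\kappa>0$, $\kappa_0\ge0$ and $q\ge1$,
\[
\langle b(x)-b(y),x-y\rangle\le\kappa_0-\kappa|x-y|^2,\qquad|b(x)|\le C(1+|x|)^q.
\]
\end{hyp}

This covers the drifts of \cite{Ha}, for instance the double well $b(x)=x-x^3$. By a \emph{stationary solution} we mean a continuous stationary process $(Y_t)_{t\in\Rnum}$ with finite moments of all orders which solves $\dif Y=b(Y)\dif t+\sigma\dif B$ for a two-sided $B$, and is such that $(Y_t)_{t\le0}$ is conditionally independent of $B$ given $(B_t)_{t\le0}$. One exists (\cite{Ha}, or Lemma~\ref{existence}), and we fix its law.

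\begin{thm}\label{thm SDE}
Under Hypotheses~\ref{h1}, \ref{h2} and \ref{h3} there is a coupling of $X$ and $Y$ such that, for all integers $n\ge2$,
\[
P\big(X_t\ne Y_t\text{ for some }t\in[n,n+1]\big)\le Cn^{H-1}(\log n)^{3/2}.
\]
Almost surely, $X$ and $Y$ are identical on all but $o(T^H\log^3T)$ of the intervals $[n,n+1]\subset[0,T]$.
\end{thm}

In statistical terms, a record from the general model is a record from the fractional model in which a fraction $T^{H-1+o(1)}$ of the data has been altered. This is below $T^{-1/2}$ because $H<\frac12$. No continuity of the observable is therefore needed to transfer limit theorems.

\begin{thm}\label{thm limit}
Assume Hypotheses~\ref{h1} and \ref{h3}. Let $r\ge1$ be an integer and let $F:C([0,r];\Rnum^d)\to\Rnum$ be Borel, with $|F(x)|\le C(1+\norm x_\infty)^p$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] Hypothesis~\ref{h2};
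\item[(b)] $\kappa_0=0$ and $|F(x)-F(y)|\le C(1+\norm x_\infty+\norm y_\infty)^p\norm{x-y}_\infty$.
\end{itemize}
Put $S_n=\sum_{k=0}^{n-1}\big(F(X_{k+\cdot})-\E F(Y)\big)$. There is $v_F\ge0$, which depends neither on $\Psi$ nor on $x_0$, such that
\[
\frac{S_n}n\to0\ \ a.s.,\qquad\Big(\frac{S_{\lfloor nt\rfloor}}{\sqrt n}\Big)_{t\in[0,1]}\stackrel{law}{\to}v_FW,\qquad\limsup_{n\to\infty}\frac{S_n}{\sqrt{2n\log\log n}}=v_F\ \ a.s.,
\]
where $W$ is a standard Brownian motion.
\end{thm}

Moment estimators are now handled by the delta method. Here is an example that contains \eqref{ME}.

\begin{corollary}\label{cor ME}
Let $a\ge1$ and $\dif X_t=-\theta|X_t|^{a-1}X_t\,\dif t+\dif G_t$ in dimension one. Assume Hypothesis~\ref{h1}, and also Hypothesis~\ref{h2} if $a>1$. Let $m_a$ be the value of $\E Y_0^2$ for $\theta=1$. Then
\[
\tilde\theta_T=\Big(\frac1{m_aT}\int_0^TX_t^2\,\dif t\Big)^{-\frac{1+(a-1)H}{2H}}
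\]
is strongly consistent, and $\sqrt T(\tilde\theta_T-\theta)$ converges to a centered normal law that does not depend on $\Psi$.
\end{corollary}

\begin{remark}
The power $T^H$ in Theorems~\ref{thm noise}, \ref{thm degenerate}(1) and \ref{thm SDE} cannot be lowered for any of \eqref{ex1}--\eqref{ex3}. For every $H>\frac12$ the analogue of Theorem~\ref{thm noise} is false. Both facts are proved in Proposition~\ref{optimal}. We do not claim that the logarithms are sharp. For \eqref{ex1}--\eqref{ex3} the one in \eqref{main bound} can be deleted (Remark~\ref{no log}). We do not know whether Hypothesis~\ref{h2} can be removed from Theorems~\ref{thm noise} and \ref{thm SDE}.
\end{remark}

The closest earlier decompositions are those of Lei and Nualart \cite{LN} and of Harnett and Nualart \cite{HN}, where particular self-similar processes differ from a fractional Brownian motion by a smooth process. Junnila, Saksman and Webb \cite{JSW} have a general result of that type for log-correlated fields. Theorem~\ref{thm degenerate}(2) belongs to this line. A small smooth remainder is enough for contractive equations, but a general flow can amplify it, which is why we need exact agreement. For Brownian motions with different drifts, couplings whose difference is a staircase appear in last passage percolation \cite{Bu,SS}. They come from queueing maps that rely on independent increments. We know of no earlier result of this kind for $H\ne\frac12$.

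Our main tool is Proposition~\ref{hierarchy}. It starts from a splitting of the difference of two laws into pieces, each of which vanishes when one coordinate is integrated out. De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} use such splittings to describe the transport distance for the Hamming metric. What we add is a single coupling that is controlled on every block of a hierarchy, with the cancellations inside each block retained. Goldstein's maximal coupling \cite{Go} is a classical result in this spirit for one decreasing chain of $\sigma$-fields. The proof of Theorem~\ref{thm degenerate}(2) uses a flow in the manner of Moser \cite{Mo}. In Section~\ref{sec SDE} we subtract independent Brownian bridges from both noises and couple what remains. Given the remainders, the solutions are Markov chains, to which we adapt the small set and controllability arguments of \cite{MT}.

Throughout, $C$ and $c$ denote positive constants that may change between occurrences. They never depend on a time horizon or on the mesh of a grid.

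\section{Preliminary}

For a step function $f$ with bounded support and a process $V$, write $V(f)=\int f\,\dif V$. Put $\norm f_{\FH}^2=\E G(f)^2$ and $\norm f_{\FH_1}^2=\E B(f)^2$, with $B$ two-sided. For $H<\frac12$,
\begin{equation}\label{gagliardo}
\norm f_{\FH_1}^2=\frac{H(1-2H)}2\iint_{\Rnum^2}\big(f(t)-f(s)\big)^2|t-s|^{2H-2}\,\dif t\,\dif s.
\end{equation}
Indeed, both sides equal $|I|^{2H}$ when $f$ is the indicator of an interval $I$, and these values determine a quadratic form on step functions. In particular, if $f$ and $g$ have disjoint supports, then
\begin{equation}\label{disjoint}
\langle f,g\rangle_{\FH_1}=-H(1-2H)\iint f(t)g(s)|t-s|^{2H-2}\,\dif t\,\dif s.
\end{equation}
By \eqref{gagliardo}, $\norm\cdot_{\FH_1}$ is a multiple of the homogeneous Sobolev norm of order $\frac12-H\in(0,\frac12)$. The fractional Hardy inequality \cite{He} therefore gives
\begin{equation}\label{hardy}
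\int_\Rnum f(t)^2|t-t_0|^{2H-1}\,\dif t\le C\norm f_{\FH_1}^2\qquad\text{for every }t_0\in\Rnum.
\end{equation}

\begin{nott}
We set
\[
\Lambda(t)=t^{H-1}\sqrt{1+|\log t|},\qquad A(t,s)=\Psi(t,s)\one_{\{|\log s|<|\log t|\}}.
\]
Hypothesis~\ref{h1} gives
\begin{equation}\label{split}
A(t,s)+A(s,t)=\Psi(t,s)\ \text{ a.e.},\qquad\int_0^\infty A(t,s)^2s^{1-2H}\,\dif s\le C\Lambda(t)^2.
\end{equation}
\end{nott}

\begin{remark}\label{no log}
Suppose that $|\Psi(t,s)|\le C(ts)^{H-1}\big(\frac{t\wedge s}{t\vee s}\big)^\eta$ for some $\eta>0$, as is the case for \eqref{ex1}--\eqref{ex3}. Then \eqref{split} holds with $A=\Psi/2$ and $\Lambda(t)=t^{H-1}$. The proofs below then give \eqref{main bound} and Theorem~\ref{thm degenerate}(2) without logarithms.
\end{remark}

We will use the following elementary fact. If events $E_k$ satisfy $P(E_k)\le Ck^{H-1}(\log k)^a$ for $k\ge2$, where $a\ge0$, then
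\begin{equation}\label{count}
\sum_{k<T}\one_{E_k}=o\big(T^H(\log T)^{a+3/2}\big)\qquad a.s.
\end{equation}
This follows from Kronecker's lemma, since $\sum_{k\ge2}\one_{E_k}k^{-H}(\log k)^{-a-3/2}$ has finite mean.

Two known theorems are needed in Section~\ref{sec limit}.

\begin{thm}[Kolmogorov and Rozanov \cite{KR}]\label{KRthm}
Let $L_1,L_2$ be linear spaces of jointly Gaussian centered variables, and suppose that $|\E\xi_1\xi_2|\le\varrho\norm{\xi_1}_2\norm{\xi_2}_2$ for all $\xi_i\in L_i$. Then $\norm{\E[\zeta\,|\,\sigma(L_1)]-\E\zeta}_2\le\varrho\norm\zeta_2$ for every square integrable $\sigma(L_2)$-measurable $\zeta$.
\end{thm}

\begin{thm}[\cite{MW,PU,ZW}]\label{MWthm}
Let $(\zeta_k)$ be a stationary, ergodic, centered, square integrable sequence adapted to a stationary filtration $(\mathcal A_k)$, and let $S_n=\zeta_1+\dots+\zeta_n$. Suppose that $\norm{\E[S_n|\mathcal A_0]}_2=O(n^\alpha)$ for some $\alpha<\frac12$. Then $v^2=\lim\E S_n^2/n$ exists, $S_{\lfloor n\cdot\rfloor}/\sqrt n$ converges in law to $vW$ in $D[0,1]$, and $\limsup S_n/\sqrt{2n\log\log n}=v$ a.s.
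\end{thm}

\section{Coupling of the noises: Proof of Theorems~\ref{thm noise} and \ref{thm degenerate}}

\subsection{A maximal coupling for a hierarchy of blocks}

Let $\cJ$ be a finite set and $E=\Rnum^{\cJ}$. For $J\subset\cJ$ put
\[
D_J=\{(x,y)\in E\times E:\ x_j\ne y_j\text{ for some }j\in J\}.
\]
For a finite signed measure $\tau=\tau^+-\tau^-$, write $\norm\tau=\tau^+(E)+\tau^-(E)$. A \emph{hierarchy} is a family of nonempty subsets of $\cJ$, any two of which are nested or disjoint.

The first lemma is a measure-theoretic form of the classical decomposition of a flow into paths.

\begin{lemma}\label{paths}
Let $\pi$ be a finite measure on $E\times E$ with marginals $\pi^{(1)},\pi^{(2)}$, and let $\tau=\pi^{(2)}-\pi^{(1)}$. There is a measure $\pi'$ with marginals $\tau^-,\tau^+$ such that $\pi'(D_J)\le\pi(D_J)$ for every $J\subset\cJ$.
\end{lemma}

\begin{proof}
Let $m=\pi^{(1)}\wedge\pi^{(2)}$, so that $\pi^{(1)}=\tau^-+m$ and $\pi^{(2)}=\tau^++m$. Write $\pi(\dif x,\dif y)=\pi^{(1)}(\dif x)\Pi(x,\dif y)$ and $g=\dif m/\dif\pi^{(2)}\in[0,1]$. Start a particle from the measure $\tau^-$ and let it jump according to $\Pi$. On each arrival at a point $y$, it jumps again with probability $g(y)$ and stops otherwise.

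Let $\lambda_k$ be the distribution of the starting point of the $(k+1)$th jump, on the event that this jump occurs. Then $\lambda_0=\tau^-$ and $\lambda_{k+1}=g\cdot(\lambda_k\Pi)$. If $\sum_{k\le n}\lambda_k\le\pi^{(1)}$, then
\[
\sum_{k\le n+1}\lambda_k\le\tau^-+g\cdot\pi^{(2)}=\pi^{(1)}.
\]
Hence $\lambda:=\sum_k\lambda_k\le\pi^{(1)}$. In particular $\lambda$ is finite, so the particle stops after finitely many jumps. Its final position has distribution $(1-g)\cdot(\lambda\Pi)\le(1-g)\cdot\pi^{(2)}=\tau^+$. This distribution has mass $\tau^-(E)=\tau^+(E)$, so it equals $\tau^+$.

Let $\pi'$ be the joint distribution of the initial and final positions. If these differ on $J$, then one of the jumps belongs to $D_J$. Therefore $\pi'(D_J)\le(\lambda\otimes\Pi)(D_J)\le\pi(D_J)$.
\end{proof}

\begin{prop}\label{hierarchy}
Let $\mu,\nu$ be probability measures on $E$. Suppose that $\nu-\mu=\sum_{j\in\cJ}\tau_j$, where $\tau_j$ is a finite signed measure whose marginal on the coordinates $\cJ\setminus\{j\}$ is zero. Put $\tau_I=\sum_{j\in I}\tau_j$. For every hierarchy $\mathcal T$ there is a coupling $\pi$ of $\mu$ and $\nu$ such that
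\[
\pi(D_I)\le\tfrac12\norm{\tau_I}\qquad\text{for all }I\in\mathcal T.
\]
\end{prop}

\begin{proof}
We may assume that $\mathcal T$ contains $\cJ$ and all singletons. By induction on $|I|$ we construct, for $I\in\mathcal T$, a measure $\pi_I$ with marginals $\tau_I^-,\tau_I^+$ such that
\begin{equation}\label{induction}
\pi_I(D_{\cJ\setminus I})=0,\qquad\pi_I(D_J)\le\tfrac12\norm{\tau_J}\quad\text{for }J\in\mathcal T,\ J\subset I.
\end{equation}
Since $\tau_I(E)=0$, such a measure has mass $\frac12\norm{\tau_I}$, so the case $J=I$ is automatic.

If $I=\{j\}$, then $\tau_j^-$ and $\tau_j^+$ have the same marginal on $\cJ\setminus\{j\}$. Use common values for these coordinates, and draw the two $j$th coordinates from their conditional laws.

If $|I|>1$, let $I_1,\dots,I_n$ be the maximal proper subsets of $I$ in $\mathcal T$. They partition $I$. The marginals of $\hat\pi=\sum_i\pi_{I_i}$ differ by $\tau_I$, and $\hat\pi(D_{\cJ\setminus I})=0$. A proper subset $J\in\mathcal T$ of $I$ lies in one $I_i$ and is disjoint from the others, so $\hat\pi(D_J)=\pi_{I_i}(D_J)\le\frac12\norm{\tau_J}$. Lemma~\ref{paths}, applied to $\hat\pi$, gives $\pi_I$ satisfying \eqref{induction}.

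Finally, let $\pi$ be the sum of $\pi_{\cJ}$ and the image of $\mu\wedge\nu$ on the diagonal.
\end{proof}

\begin{corollary}\label{gaussian}
Let $\Gamma_0,\Gamma_1$ be positive definite matrices with $\Gamma_1-\Gamma_0=\mathbf A+\mathbf A^{\top}$. Put $\Gamma_u=(1-u)\Gamma_0+u\Gamma_1$, and let $\mathbf A_I$ be $\mathbf A$ with the rows outside $I$ replaced by zero. For every hierarchy $\mathcal T$ there is a coupling $\pi$ of $\mathcal N(0,\Gamma_0)$ and $\mathcal N(0,\Gamma_1)$ such that
\[
\pi(D_I)\le\int_0^1\norm{\Gamma_u^{-1/2}\mathbf A_I\Gamma_u^{-1/2}}_{\HS}\,\dif u\qquad\text{for all }I\in\mathcal T,
\]
where $\norm\cdot_{\HS}$ is the Hilbert-Schmidt norm.
\end{corollary}

\begin{proof}
The density $p_u$ of $\mathcal N(0,\Gamma_u)$ satisfies $\partial_up_u=\sum_{j,k}\mathbf A_{jk}\partial_j\partial_kp_u$. Let $\tau_j$ have density $\int_0^1\sum_k\mathbf A_{jk}\partial_j\partial_kp_u\,\dif u$. Its integral in $x_j$ vanishes, so Proposition~\ref{hierarchy} applies. With $z=\Gamma_u^{-1/2}x$ and $M=\Gamma_u^{-1/2}\mathbf A_I\Gamma_u^{-1/2}$,
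\[
\sum_{j\in I}\sum_k\mathbf A_{jk}\partial_j\partial_kp_u(x)=(z^{\top}Mz-\operatorname{tr}M)\,p_u(x).
\]
Under $p_u$ the vector $z$ is standard normal. The bracket is therefore centered, with variance at most $2\norm M_{\HS}^2$, and its $L^1$ norm is at most $\sqrt2\norm M_{\HS}$.
\end{proof}

\subsection{Passage to continuous time}

\begin{nott}
Let $\cJ$ be a finite set of dyadic intervals of length $2^{-m}$ in $[0,\infty)$, called cells. We identify vectors of $\Rnum^{\cJ}$ with step functions, and symmetric matrices with quadratic forms, written $\Gamma(f)$. A union of cells is identified with a subset of $\cJ$. The \emph{matrix of a kernel} $a(t,s)$ is $\mathbf a_{jk}=\iint_{j\times k}a$. From now on $\mathbf A$ is the matrix of $A$.
\end{nott}

\begin{lemma}\label{HS lemma}
Suppose that $\Gamma(f)\ge\lambda\norm f_{\FH_1}^2$ on $\Rnum^{\cJ}$, with $\lambda>0$. For every locally integrable kernel $a$ and every $t_0$,
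\begin{equation}\label{HS1}
\norm{\Gamma^{-1/2}\mathbf a\Gamma^{-1/2}}_{\HS}^2\le\frac C{\lambda^2}\iint a(t,s)^2|t-t_0|^{1-2H}s^{1-2H}\,\dif t\,\dif s.
\end{equation}
In particular, if the interval $I$ is a union of cells, then
\begin{equation}\label{HS2}
\norm{\Gamma^{-1/2}\mathbf A_I\Gamma^{-1/2}}_{\HS}\le\frac C\lambda|I|^{1-H}\sup_I\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Define $U_1,U_2:\Rnum^{\cJ}\to L^2(0,\infty)$ by
\[
U_1z(t)=|t-t_0|^{H-\frac12}(\Gamma^{-1/2}z)(t),\qquad U_2z(s)=s^{H-\frac12}(\Gamma^{-1/2}z)(s).
\]
By \eqref{hardy}, both have operator norm at most $C\lambda^{-1/2}$. Moreover $\Gamma^{-1/2}\mathbf a\Gamma^{-1/2}=U_1^*\tilde aU_2$, where $\tilde a$ is the integral operator with kernel $a(t,s)|t-t_0|^{\frac12-H}s^{\frac12-H}$. This gives \eqref{HS1}. For \eqref{HS2}, take $a(t,s)=\one_I(t)A(t,s)$, let $t_0$ be an endpoint of $I$, and use \eqref{split}.
\end{proof}

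We prove \eqref{main bound} for a slightly more general pair, which is needed in Section~\ref{sec SDE}.

\begin{prop}\label{pair}
Let $V^0,V^1$ be continuous centered Gaussian processes on $[0,\infty)$ starting at zero. Suppose that $\E V^1_tV^1_s-\E V^0_tV^0_s=\int_0^t\int_0^s\Psi$, with $\Psi$ as in Hypothesis~\ref{h1}, and that $\E V^i(f)^2\ge\lambda\norm f_{\FH_1}^2$ for $i=0,1$ and some $\lambda>0$. Then there is a coupling for which \eqref{main bound} holds with $V^1-V^0$ in place of $G-B$.
\end{prop}

\begin{proof}
Let $\cJ$ consist of the cells of length $2^{-m}$ in $[0,2^m]$, and let $\Gamma_i$ be the covariance matrix of the increments of $V^i$ over the cells. By \eqref{split}, $\Gamma_1-\Gamma_0=\mathbf A+\mathbf A^{\top}$. The dyadic intervals form a hierarchy. By Corollary~\ref{gaussian} and \eqref{HS2}, the two vectors of increments can be coupled so that, for every dyadic $I\subset[0,2^m]$ with $|I|\ge2^{-m}$, they differ on $I$ with probability at most
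\[
p(I):=C|I|^{1-H}\sup_I\Lambda.
\]
Complete each vector to a whole path by its conditional law. This gives couplings $\pi_m$ of $V^0$ and $V^1$ on $C([0,\infty))^2$. Their marginals are fixed, so a subsequence converges weakly to a coupling $\pi$.

Let $O_{I,n}$ be the set of pairs of paths whose difference is not constant on $I\cap2^{-n}\mathbb Z$. This set is open, and $\pi_m(O_{I,n})\le p(I)$ for large $m$. Hence $\pi(O_{I,n})\le p(I)$. Letting $n\to\infty$ and using continuity of the paths, we get
\[
\pi\big(V^1-V^0\text{ is not constant on }I\big)\le p(I)
\]
for every closed dyadic interval $I$.

If $\ell\le t/4$, then $[t,t+\ell]$ is covered by two adjacent dyadic intervals with length in $[\ell,2\ell)$, both contained in $[t/2,2t]$. This yields \eqref{main bound}. If $\ell>t/4$, the bound is trivial for $C\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm noise}]
Proposition~\ref{pair} with $V^0=B$, $V^1=G$ and $\lambda=c_0$ gives \eqref{main bound}. The bound on $N_T$ follows from \eqref{count}.

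Fix a compact interval $I\subset(0,\infty)$. By \eqref{main bound}, the expected number of dyadic intervals of length $2^{-n}$ that meet $\cK\cap I$ is $O(2^{nH})$. By Fatou's lemma, $\cK\cap I$ has finite $H$-dimensional Hausdorff measure almost surely. Thus $\dim\cK\le H$.

Almost surely $Z=G-B$ is locally H\"older continuous of every order $\gamma<H$; see \eqref{increments}. If an open set $U$ meets $\cK$, then $Z$ is not constant on some compact interval $I\subset U\cap(0,\infty)$. On $I\setminus\cK$ it takes only countably many values, so $Z(I\cap\cK)$ has dimension one. A $\gamma$-H\"older map multiplies dimension by at most $1/\gamma$. Hence $\dim(I\cap\cK)\ge\gamma$ for every $\gamma<H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm degenerate}]
(1) The idea is that $G$ has few degenerate directions, and that they can be repaired on a few unit intervals. Let $\cJ$ consist of the cells of length $2^{-m}$ in $[1,T]$. Let $\Gamma_0,\Gamma_1$ be the covariance matrices of the increments of $B$ and $G$. Diagonalize $\Gamma_1$ with respect to $\Gamma_0$, and let $\mathcal S$ be the span of the eigenvectors with eigenvalue at most $\frac12$. By \eqref{HS1} with $a=\Psi\one_{[1,T]^2}$ and $t_0=0$,
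\[
n:=\dim\mathcal S\le4\norm{\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}}_{\HS}^2\le C\log^2T.
\]
For $f\in\mathcal S$,
\begin{equation}\label{null}
\tfrac12\Gamma_0(f)\le\Gamma_0(f)-\Gamma_1(f)\le C\Big(\int_1^T|f(t)|t^{H-1}\dif t\Big)^2\le C\int_1^Tf^2.
\end{equation}

Consider the functionals $f\mapsto\int fh$, where $h\in\Rnum^{\cJ}$ is supported in one interval $[k,k+1]$, $k$ an integer, and $\int h^2\le1$. Choose $n$ of them, $l_1,\dots,l_n$, whose determinant on a basis of $\mathcal S$ has maximal absolute value. This value is not zero, because the functionals separate points. By Cramer's rule, each of the functionals agrees on $\mathcal S$ with a combination of the $l_i$ with coefficients in $[-1,1]$. Put $\Theta(f)=\sum_il_i(f)^2$. Then $\int_k^{k+1}f^2\le n\Theta(f)$ on $\mathcal S$, and \eqref{null} gives $\Gamma_0\le CTn\,\Theta$ on $\mathcal S$. On the whole space, $\Theta\le Cn\Gamma_0$ by \eqref{hardy}.

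Write $f=f'+f''$, with $f'\in\mathcal S$ and $f''$ in the span of the other eigenvectors. Then $\Gamma_0(f'')\le2\Gamma_1(f)$ and
\[
\Gamma_0(f')\le CTn\big(\Theta(f)+\Theta(f'')\big)\le CTn^2\big(\Theta(f)+\Gamma_1(f)\big).
\]
Hence $\Gamma_1+\Theta\ge cT^{-2}\Gamma_0$, and so $\Gamma_u+\Theta\ge(1-u+cuT^{-2})\Gamma_0$.

Apply Corollary~\ref{gaussian} and \eqref{HS2} to $\Gamma_0+\Theta$ and $\Gamma_1+\Theta$, with the unit intervals as hierarchy. The resulting vectors differ on $[k,k+1]$ with probability at most $C\Lambda(k)\log T$. Each can be realized as the increment vector of $B$, or of $G$, plus an independent Gaussian vector that vanishes outside $n$ fixed unit intervals. So the increments of $B$ and $G$ over the cells differ, on average, on at most
\[
n+C\log T\sum_{1\le k<T}\Lambda(k)\le CT^H(\log T)^{3/2}
\]
unit intervals of $[1,T]$. Let $m\to\infty$ as in Proposition~\ref{pair}, and count $[0,1]$ as one more interval.

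(2) Use the cells in $[0,2^m]$, with $\Gamma_0,\Gamma_1$ defined as before. For $u<1$ we have $\Gamma_u\ge(1-u)\Gamma_0>0$. Solve
\[
\dot x_u=\mathbf A\Gamma_u^{-1}x_u,\qquad x_0\sim\mathcal N(0,\Gamma_0).
\]
The covariance of $x_u$ and the matrix $\Gamma_u$ both solve $\dot\Sigma=\mathbf A\Gamma_u^{-1}\Sigma+\Sigma\Gamma_u^{-1}\mathbf A^{\top}$, so they are equal. By the Cauchy-Schwarz inequality, \eqref{split} and \eqref{hardy},
\[
\E(f\cdot\dot x_u)^2=f^{\top}\mathbf A\Gamma_u^{-1}\mathbf A^{\top}f\le\frac1{1-u}\sup_{g\ne0}\frac{(f^{\top}\mathbf Ag)^2}{\norm g_{\FH_1}^2}\le\frac C{1-u}\Big(\int|f|\Lambda\Big)^2.
\]
Since $(1-u)^{-1/2}$ is integrable, $x_u$ converges in $L^2$ to a vector $x_1\sim\mathcal N(0,\Gamma_1)$, and $\norm{f\cdot(x_1-x_0)}_2\le C\int|f|\Lambda$.

Complete $x_0$ and $x_1$ to paths, conditionally independently, and pass to a weak limit. This gives a jointly Gaussian coupling in which $Z=G-B$ satisfies $\norm{Z_t-Z_s}_2\le C\int_s^t\Lambda$ for all $s<t$. Thus $t\mapsto Z_t$ is an absolutely continuous curve in $L^2(\Omega)$. It is the integral of its derivative $\xi$, of which we take a jointly measurable version with $\norm{\xi_t}_2\le C\Lambda(t)$.
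\end{proof}

\section{Coupling of the solutions and the limit theorems}\label{sec SDE}

\subsection{Coupling of the solutions}

In this subsection Hypotheses~\ref{h1}, \ref{h2} and \ref{h3} are in force.

\begin{nott}
Let $\mathcal C$ be the space of continuous $\omega:[0,1]\to\Rnum^d$ with $\omega_0=0$, with the uniform norm. Fix $\gamma\in(0,H)$, and let $\norm\omega_\gamma\ge\norm\omega_\infty$ be the H\"older seminorm. For a path $V$, put $V^{[k]}=V_{k+\cdot}-V_k\in\mathcal C$. Let $\Phi_t(x,\omega)$ be the solution of $X_t=x+\int_0^tb(X_s)\dif s+\sigma\omega_t$. It exists on $[0,1]$ by Lemma~\ref{lyapunov}.
\end{nott}

We first extract independent pieces from the noise. Let $\beta$ vanish on $(-\infty,0]$, and let $\beta^{[k]}$, $k\ge0$, be independent standard Brownian bridges. For each component, \eqref{gagliardo} gives
\[
\E\beta(f)^2=\frac12\sum_{k\ge0}\iint_{[k,k+1]^2}\big(f(t)-f(s)\big)^2\dif t\,\dif s\le\frac{\norm f_{\FH_1}^2}{H(1-2H)}.
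\]
Put $\epsilon^2=c_0H(1-2H)/2$. We can then subtract the covariance of $\epsilon\beta$ and write, in law,
\begin{equation}\label{bridges}
G=\tilde G+\epsilon\beta\quad\text{on }[0,\infty),\qquad B=\tilde B+\epsilon\beta\quad\text{on }\Rnum.
\end{equation}
Here $\tilde G$ and $\tilde B$ are centered Gaussian processes independent of $\beta$, continuous by \eqref{increments}. Their components satisfy the assumptions of Proposition~\ref{pair}, with the same $\Psi$ and $\lambda=c_0/2$.

Let $Q(x,w,\cdot)$ be the law of $\Phi_1(x,w+\epsilon\beta^{[0]})$. A bridge vanishes at time $1$, so it acts on the endpoint only through the drift. This turns out to be enough.

\begin{lemma}\label{minorization}
For every $M$ there are $\delta\in(0,1)$ and a probability measure $\nu$ such that $Q(x,w,\cdot)\ge\delta\nu$ whenever $|x|\le M$ and $\norm w_\gamma\le M$.
\end{lemma}

\begin{proof}
These pairs form a compact subset of $\Rnum^d\times\mathcal C$. It is therefore enough to show that each $(x^*,w^*)$ has a neighborhood on which $Q(x,w,\cdot)\ge c\,\Leb(\cdot\cap U)$, for some ball $U$ centered at $0$.

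First we steer $x^*$ to $0$. Since $\langle b(x),x\rangle/|x|\to-\infty$, the map $b$ is onto, by Brouwer's theorem. By Sard's theorem, $\nabla b(z)$ is invertible at some point $z$. Let $\mathcal R$ be the set of the integrals $\int_0^1b(y_t)\dif t$ over continuous loops $y$ based at $z$. Running two loops in succession shows that $\mathcal R$ is convex. Loops that rest at one point for most of the time show that $\mathcal R$ is dense in $b(\Rnum^d)=\Rnum^d$. Hence $\mathcal R=\Rnum^d$.

Go linearly from $x^*$ to $z$ on $[0,\frac13]$, follow a suitable loop on $[\frac13,\frac23]$, and go linearly to $0$ on $[\frac23,1]$. We obtain a path $y$ with $\int_0^1b(y_t)\dif t=-x^*-\sigma w_1^*$. Define $\beta^*$ by
\[
y_t=x^*+\int_0^tb(y_s)\dif s+\sigma(w_t^*+\epsilon\beta_t^*).
\]
It is continuous and vanishes at $0$ and $1$, so it belongs to the support of the Brownian bridge.

Next we vary the endpoint. For a scalar $h\in C_c^\infty(0,1)$ and $\xi\in\Rnum^d$, put
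\[
g_{x,w,\beta}(\xi)=\Phi_1\big(x,w+\epsilon(\beta+h\xi)\big).
\]
This map and its derivative in $\xi$ are jointly continuous in all variables. At $(x^*,w^*,\beta^*)$ and $\xi=0$, its value is $0$ and its derivative is
\[
\epsilon\int_0^1J_{t,1}\nabla b(y_t)\sigma\,h(t)\,\dif t,
\]
where $J_{t,1}$ is the propagator of $\dot v=\nabla b(y)v$ from time $t$ to time $1$. Choose $h\ge0$ with integral one and with support so close to $\frac13$ that this matrix is invertible. By the inverse function theorem with parameters, there are balls $U',U$ centered at $0$, a neighborhood $\mathcal U$ of $(x^*,w^*)$ and a bounded neighborhood $\mathcal V$ of $\beta^*$ with the following property. For $(x,w)\in\mathcal U$ and $\beta\in\mathcal V$, the maps $g_{x,w,\beta}$ are uniformly Lipschitz on $U'$, and $g_{x,w,\beta}(U')\supset U$. For such parameters and Borel sets $O$,
\[
\Leb\big(U'\cap g_{x,w,\beta}^{-1}(O)\big)\ge c\,\Leb(O\cap U).
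\]

Finally, the Cameron-Martin formula gives, for every $\xi$,
\[
Q(x,w,O)=\E\Big[\one_O\big(g_{x,w,\beta}(\xi)\big)\exp\Big(\xi\cdot\int_0^1h''\beta\,\dif t-\frac{|\xi|^2}2\int_0^1(h')^2\dif t\Big)\Big].
\]
The exponential is bounded below for $\xi\in U'$ and $\beta\in\mathcal V$. Average over $\xi\in U'$, and keep only the event $\{\beta\in\mathcal V\}$, which has positive probability.
\end{proof}

\noindent\textbf{The construction.} Let $V,V'$ be defined on one probability space, each distributed as $\tilde G$ or as $\tilde B$, with any dependence between them. Fix an integer $m_0\ge0$, initial values $X_{m_0},X'_{m_0}$, and a $\sigma$-field $\mathcal G_{m_0}$ for which these values and the whole paths $V,V'$ are measurable. For $k\ge m_0$ we draw $\beta^{[k]}$ and $\beta'^{[k]}$, each a standard bridge conditionally on $\mathcal G_k$, and set
\[
X_{k+t}=\Phi_t(X_k,V^{[k]}+\epsilon\beta^{[k]}),\qquad X'_{k+t}=\Phi_t(X'_k,V'^{[k]}+\epsilon\beta'^{[k]}),\qquad t\in[0,1].
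\]
If $(X_k,V^{[k]})=(X'_k,V'^{[k]})$, we take the two bridges equal. Otherwise we draw $(X_{k+1},X'_{k+1})$ from the maximal coupling of $Q(X_k,V^{[k]},\cdot)$ and $Q(X'_k,V'^{[k]},\cdot)$, and then draw each bridge from its conditional law given the endpoint. Adding the two bridges to $\mathcal G_k$ defines $\mathcal G_{k+1}$. Each of the sequences $(\beta^{[k]})$ and $(\beta'^{[k]})$, taken alone, is i.i.d.\ and independent of $\mathcal G_{m_0}$.

\begin{prop}\label{forget}
There are $C,c_1>0$ such that, for all integers $m\ge m_0$ and $L\ge1$,
\[
P\big(V-V'\text{ is constant on }[m,m+2L],\ X_{m+2L}\ne X'_{m+2L}\big)\le C\big(1+\E|X_m|+\E|X'_m|\big)e^{-c_1L}.
\]
\end{prop}

\begin{proof}
Put $U_k=|X_k|^{1/q}$, $U'_k=|X'_k|^{1/q}$, $\omega_k=V^{[k]}+\epsilon\beta^{[k]}$ and $\rho=e^{-\kappa/(2q)}$. By Lemma~\ref{lyapunov}, $U_{k+1}\le\rho U_k+C(1+\norm{\omega_k}_\gamma)$. Let $\mathcal I=\{m+L,\dots,m+2L-1\}$. Iterating and summing gives
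\[
\sum_{k\in\mathcal I}U_k\le C\rho^LU_m+C\sum_{j\ge m}a_j\big(1+\norm{\omega_j}_\gamma\big),\qquad a_j=(1-\rho)\sum_{k\in\mathcal I,\,k>j}\rho^{k-j-1}.
\]
Here $0\le a_j\le1$ and $\sum_ja_j\le L$. By Markov's inequality, $P(\rho^LU_m>1)\le\rho^{qL}\E|X_m|$. The same estimates hold for $X'$. Apply Lemma~\ref{concentration} to $V+\epsilon\beta$, $V'+\epsilon\beta'$, $V$ and $V'$. Outside an event of probability at most $C(1+\E|X_m|+\E|X'_m|)e^{-cL}$, we get
\begin{equation}\label{many good}
\sum_{k\in\mathcal I}\big(U_k+U_k'+\norm{V^{[k]}}_\gamma+\norm{V'^{[k]}}_\gamma\big)\le C_1L,
\end{equation}
where $C_1$ does not depend on the initial values.

Call $k$ good if its summand in \eqref{many good} is at most $2C_1$, and let $\chi_k$ be the indicator of this event. It is $\mathcal G_k$-measurable. If \eqref{many good} holds, at least $L/2$ indices in $\mathcal I$ are good. At a good index, Lemma~\ref{minorization} gives $P(X_{k+1}\ne X'_{k+1}\,|\,\mathcal G_k)\le1-\delta$. Successive conditioning yields
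\[
\E\prod_{k\in\mathcal I}(1-\delta)^{-\chi_k}\one_{\{X_{k+1}\ne X'_{k+1}\}}\le1.
\]
On the event in the statement, $X_{k+1}\ne X'_{k+1}$ for all $k\in\mathcal I$, since equality would persist until time $m+2L$. Its intersection with \eqref{many good} thus has probability at most $(1-\delta)^{L/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm SDE}]
Couple $\tilde G$ with $\tilde B|_{[0,\infty)}$ by Proposition~\ref{pair}, independently in each component. Extend $\tilde B$ to $\Rnum$ by its conditional law. On $(-\infty,0]$ it is a fractional Brownian motion. Draw $(Y_t)_{t\le0}$ from the conditional law of the past of the stationary solution given the past of its noise, evaluated at $(\tilde B_t)_{t\le0}$.

Run the construction with $m_0=0$, $V=\tilde G$, $V'=\tilde B$, $X_0=x_0$ and $X_0'=Y_0$, with $\mathcal G_0$ generated by everything drawn so far. Put $Y_t=X'_t$ for $t\ge0$. By \eqref{bridges}, $X$ has the law of the solution of \eqref{SDE}. By \eqref{bridges} and the conditional independence in the definition of a stationary solution, $Y$ has the required law too. By Lemma~\ref{lyapunov} and stationarity, $\E|X_m|+\E|Y_m|$ is bounded.

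Let $L=\lceil c_1^{-1}\log n\rceil$ and $m=n-2L$. We may assume that $n$ is so large that $m\ge n/2$. If $\tilde G-\tilde B$ is constant on $[m,n+1]$ and $X_n=Y_n$, then $X=Y$ on $[n,n+1]$. By Propositions~\ref{pair} and \ref{forget}, the probability that this fails is at most
\[
C\Big(\frac{2L+1}m\Big)^{1-H}\sqrt{\log n}+\frac Cn\le Cn^{H-1}(\log n)^{3/2}.
\]
The almost sure statement follows from \eqref{count}.
\end{proof}

\subsection{The limit theorems}\label{sec limit}

It remains to check the assumption of Theorem~\ref{MWthm} for $Y$. Put $\mathcal F_k=\sigma(Y_t:t\le k)$. Since $\sigma$ is invertible, $(B_t)_{t\le0}$ is $\mathcal F_0$-measurable.

\begin{prop}\label{projective}
Assume Hypothesis~\ref{h3} and $H<\frac12$. For every Borel $F$ of polynomial growth on $C([0,r];\Rnum^d)$ and all $n\ge2$,
\[
\norm{\E[F(Y_{n+\cdot})\,|\,\mathcal F_0]-\E F(Y)}_2\le Cn^{H-1}\log n.
\]
\end{prop}

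\begin{proof}
Use the previous subsection with $G=B$. Let $L=\lceil4c_1^{-1}\log n\rceil$ and $m=n-2L$, and assume $m\ge n/2$. Build $Y$ up to time $m$ from $\tilde B$, $(Y_t)_{t\le0}$ and independent bridges. Then run the construction from $m_0=m$, with $V=V'=\tilde B$, $X_m=0$ and $X'=Y$, and with $\mathcal G_m$ generated by everything drawn before. Put $\zeta=F(X_{n+\cdot})$. Proposition~\ref{forget}, H\"older's inequality and Lemma~\ref{lyapunov} give
\begin{equation}\label{localize}
\norm\zeta_2\le C,\qquad\norm{\zeta-F(Y_{n+\cdot})}_2\le CP(X_n\ne Y_n)^{1/4}\le C/n.
\end{equation}

Let $\hat B=\tilde B+\epsilon\beta$, where $\beta$ consists of the bridges of $Y$ before time $m$ and those of $X$ afterwards. The pair $((Y_t)_{t\le0},\hat B)$ has the law of $((Y_t)_{t\le0},B)$. The variable $\zeta$ is a function of the increments of $\hat B$ on $I=[m,n+r]$. Hence $\E[\zeta|\mathcal F_0]=\E[\zeta|(\hat B_t)_{t\le0}]$.

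For step functions $f$ supported in $I$ and $g$ supported in $(-\infty,0]$, \eqref{disjoint}, the Cauchy-Schwarz inequality and \eqref{hardy} give
\begin{align*}
|\langle f,g\rangle_{\FH_1}|&\le\int_I|f|\,\dif t\int_0^\infty|g(-s)|(m+s)^{2H-2}\dif s\\
&\le C|I|^{1-H}\norm f_{\FH_1}\norm g_{\FH_1}\Big(\int_0^\infty s^{1-2H}(m+s)^{4H-4}\dif s\Big)^{1/2}\\
&=C\big(|I|/m\big)^{1-H}\norm f_{\FH_1}\norm g_{\FH_1}.
\end{align*}
The components of $\hat B$ are independent, so Theorem~\ref{KRthm} applies with $\varrho=C(|I|/m)^{1-H}$. Together with \eqref{localize}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm limit}]
Fix $\alpha\in(H,\frac12)$. Proposition~\ref{projective}, applied to all bounded $F$ and all $r$, shows that $Y$ is mixing under integer shifts, hence ergodic. It also shows that $\zeta_k=F(Y_{k+\cdot})-\E F(Y)$ and $\mathcal A_k=\mathcal F_{k+r}$ satisfy the assumptions of Theorem~\ref{MWthm}. The three assertions therefore hold with $Y$ in place of $X$.

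We claim that $X$ and $Y$ can be coupled so that
\begin{equation}\label{transfer}
\E|F(X_{k+\cdot})-F(Y_{k+\cdot})|\le Ck^{\alpha-1},\qquad k\ge1.
\end{equation}
In case (a) this follows from Theorem~\ref{thm SDE} and H\"older's inequality, because all moments of the two terms are bounded in $k$.

In case (b), couple $G$ and $B$ by Theorem~\ref{thm degenerate}(2) in each component, and draw $Y$ from its conditional law given $B|_{[0,\infty)}$. Then $X-Y$ is absolutely continuous, with derivative $b(X)-b(Y)+\sigma\xi$. Since $\kappa_0=0$,
\[
|X_t-Y_t|\le e^{-\kappa t}|x_0-Y_0|+\int_0^te^{-\kappa(t-s)}|\sigma\xi_s|\,\dif s.
\]
Thus $\norm{\sup_{[k,k+r]}|X-Y|}_2\le C\Lambda(k)$, and \eqref{transfer} follows from the Cauchy-Schwarz inequality.

By \eqref{transfer}, the series $\sum_kk^{-1/2}|F(X_{k+\cdot})-F(Y_{k+\cdot})|$ has finite mean. Kronecker's lemma gives $\sum_{k<n}|F(X_{k+\cdot})-F(Y_{k+\cdot})|=o(\sqrt n)$ almost surely. So the three assertions pass from $Y$ to $X$.
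\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor ME}]
Since $(|x|^{a-1}x-|y|^{a-1}y)(x-y)\ge2^{1-a}|x-y|^{a+1}$, Hypothesis~\ref{h3} holds, with $\kappa_0=0$ if $a=1$. If $Y$ is a stationary solution for $\theta=1$, then $\lambda^{-H}Y_{\lambda t}$ is one for $\theta=\lambda^{1+(a-1)H}$. Its second moment is $m_a\theta^{-2H/(1+(a-1)H)}$. Apply Theorem~\ref{thm limit} to $F(x)=\int_0^1x_t^2\,\dif t$ and use the delta method. The remainder $\int_{\lfloor T\rfloor}^TX_t^2\,\dif t$ is $o(\sqrt T)$ almost surely, by Lemma~\ref{lyapunov} and the Borel-Cantelli lemma.
\end{proof}

\section{Appendix}

Each component $V$ of the processes $G,B,\tilde G,\tilde B$ satisfies, for step functions $f$ on $[0,\infty)$,
\begin{equation}\label{increments}
\E V(f)^2\le\norm f_{\FH_1}^2+C_H'\Big(\int|f(t)|t^{H-1}\dif t\Big)^2,\qquad\text{hence}\qquad\E(V_t-V_s)^2\le C|t-s|^{2H}.
\end{equation}

\begin{lemma}\label{concentration}
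Let $V$ be one of $G,B,\tilde G,\tilde B$. Then $\sup_{k\ge0}\E\norm{V^{[k]}}_\gamma^p<\infty$ for all $p\ge1$. If $L\ge1$ and $(a_j)_{j\ge0}$ is a finitely supported sequence in $[0,1]$ with $\sum_ja_j\le L$, then
\[
P\Big(\sum_ja_j\norm{V^{[j]}}_\gamma>CL\Big)\le Ce^{-cL}.
\]
\end{lemma}

\begin{proof}
We may assume $d=1$. The moment bound follows from \eqref{increments} and Kolmogorov's criterion. The sum in the statement thus has mean at most $CL$. It is the supremum of $V(f)$ over the functions $f=\sum_j\pm a_j|I_j|^{-\gamma}\one_{I_j}$, with intervals $I_j\subset[j,j+1]$. Using the Cauchy-Schwarz inequality for $|i-j|\le1$ and \eqref{disjoint} otherwise, we get
\[
\norm f_{\FH_1}^2\le C\sum_{i,j}a_ia_j(1+|i-j|)^{2H-2}\le CL,\qquad\int|f|t^{H-1}\dif t\le C\sum_ja_j(1+j)^{H-1}\le C\sqrt L.
\]
Both bounds use $H<\frac12$. Hence $\E V(f)^2\le CL$, and the Borell-TIS concentration inequality finishes the proof.
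\end{proof}

\begin{lemma}\label{lyapunov}
Under Hypothesis~\ref{h3}, for $t\in[0,1]$,
\[
|\Phi_t(x,\omega)|\le e^{-\kappa t/2}|x|+C(1+\norm\omega_\infty)^q.
\]
For a solution $X$ driven by $G$ or $B$ and started from a fixed point at an integer time $m\ge0$, every moment of $\sup_{[k,k+1]}|X|$ is bounded uniformly in $m$ and $k\ge m$.
\end{lemma}

\begin{proof}
The function $Z=\Phi(x,\omega)-\sigma\omega$ satisfies
\[
\frac{\dif}{\dif t}|Z|^2=2\langle b(Z+\sigma\omega)-b(\sigma\omega),Z\rangle+2\langle b(\sigma\omega),Z\rangle\le2\kappa_0-\kappa|Z|^2+\kappa^{-1}|b(\sigma\omega)|^2.
\]
This excludes explosion and gives the first bound. Iterate it and use the moment bound of Lemma~\ref{concentration}.
\end{proof}

\begin{lemma}\label{existence}
Under Hypothesis~\ref{h3} a stationary solution exists.
\end{lemma}

\begin{proof}
We recall the Krylov-Bogoliubov argument of \cite{Ha}. Let $Y^a$ vanish up to time $-a$ and solve the equation driven by $B$ afterwards. Let $U$ be uniform on $[0,1]$ and independent of $B$. By Lemma~\ref{lyapunov}, stationarity of the increments of $B$, and the equation itself, the laws of $(Y^{nU},B)$ are tight. A time shift by $s$, with $B$ recentered, changes this law by at most $|s|/n$ in total variation. So in any limit point $Y$ is stationary, solves the equation on $\Rnum$, and has all moments.

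Let $\varphi$ be a bounded continuous function of the past of the pair, and let $\psi$ be bounded and measurable. For every $n$,
\[
\E[\varphi\,\psi(B)]=\E\big[\varphi\,\E[\psi(B)\,|\,(B_t)_{t\le0}]\big].
\]
The law of $B$ does not depend on $n$, so both functions of $B$ can be approximated in $L^1$ by bounded continuous ones, uniformly in $n$. The identity therefore passes to the limit, which gives the conditional independence.
\end{proof}

\begin{lemma}\label{examples}
For $H<\frac12$, the covariances \eqref{ex1}--\eqref{ex3} satisfy Hypotheses~\ref{h1} and \ref{h2} and the condition of Remark~\ref{no log}.
\end{lemma}

\begin{proof}
Put $\Psi_1=(t+s)^{2H-2}$ and $\Psi_2=(t^{2H'}+s^{2H'})^{K-2}(ts)^{2H'-1}$. In the three cases $R-R^B$ vanishes on the axes, and $\Psi$ equals respectively
\[
H(1-2H)\Psi_1,\qquad2H'^2K(K-1)\Psi_2,\qquad H(1-2H)\Psi_1+4H'^2K(K-1)\Psi_2.
\]
Bounding each sum below by its larger term gives the condition of Remark~\ref{no log}, with $\eta=1-H$ for $\Psi_1$ and $\eta=H'(2-K)$ for $\Psi_2$. The kernel $(x+y)^{-a}$ is nonnegative definite for $a>0$. Hence \eqref{ex1} and \eqref{ex3} satisfy Hypothesis~\ref{h2} with $c_0=1$.

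For \eqref{ex2}, let $f=\sum_if_i\one_{I_i}$, where the intervals $I_i$ partition $[0,M]$, and put $\Delta_i=G(\one_{I_i})$. Then
\[
\norm f_{\FH}^2=-\frac12\sum_{i\ne j}(f_i-f_j)^2\,\E[\Delta_i\Delta_j]+\sum_if_i^2\,\E[\Delta_iG_M].
\]
The last sum is nonnegative, because $R(\cdot,M)$ increases on $[0,M]$. Let $\mathcal D(f)$ be the right side of \eqref{gagliardo} with the integral restricted to $(0,\infty)^2$. Using $\Psi\le0$ and \eqref{disjoint}, and letting $M\to\infty$, we get $\norm f_{\FH}^2\ge\mathcal D(f)$. The even extension $f^e$ of $f$ satisfies $\norm{f^e}_{\FH_1}^2\le4\mathcal D(f)$, since $t+s\ge|t-s|$. By \eqref{hardy} applied to $f^e$,
\[
\norm f_{\FH_1}^2=\mathcal D(f)+H\int_0^\infty f(t)^2t^{2H-1}\dif t\le C\mathcal D(f)\le C\norm f_{\FH}^2.\qedhere
\]
\end{proof}

\begin{prop}\label{optimal}
\begin{enumerate}
\item Assume Hypothesis~\ref{h1} and $R(T,T)=vT^{2H}$ with $v\ne1$, as is the case for \eqref{ex1}--\eqref{ex3}. For every $\eta>0$, every coupling of $G$ and $B$ has $\E N_T\ge c_\eta T^{H-\eta}$ for all integers $T\ge1$. For every coupling of $X$ and $Y$, the same bound holds for the expected number of intervals $[k,k+1]\subset[0,T]$ on which they differ.
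\item For every $H\in(\frac12,1)$ there is a process $G$ that meets all the other requirements of Hypotheses~\ref{h1} and \ref{h2} and is such that $\cK\supset(0,1)$ almost surely, in every coupling with $B$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We may assume $\eta<H$. Let $p_k$ be the probability that $G-B$ is not constant on $[k,k+1]$. All moments of the unit increments are bounded, so H\"older's inequality gives
\[
cT^H=\big|\E|G_T|-\E|B_T|\big|\le\E|G_T-B_T|\le C_\eta\sum_{k<T}p_k^{1-\eta}\le C_\eta T^\eta(\E N_T)^{1-\eta}.
\]
This proves the first bound. A coupling of $X$ and $Y$ determines a coupling of their noises through the equation. On an interval where $X=Y$, the noises have the same increments. This proves the second.

(2) Let $\phi(t)=\one_{[0,1]}(t)\sum_{k\ge1}k^{-2}\cos(2^kt)$ and $G_t=B'_t+Z\int_0^t\phi$, where $B'$ is a fractional Brownian motion and $Z$ is an independent standard normal variable. Then $\Psi=\phi\otimes\phi$ satisfies the required bound, and $c_0=1$.

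Take an open interval $I\subset(0,1)$ and $\chi\in C_c^\infty(I)$ with $\int\chi=2$, and put $f_k(t)=k^2\chi(t)\cos(2^kt)$. Then $\int f_k\phi\to1$, whereas
\[
\E\Big(\int f_k\,\dif B\Big)^2=c\int_\Rnum|\hat f_k(\lambda)|^2|\lambda|^{1-2H}\dif\lambda\le Ck^42^{k(1-2H)}
\]
is summable. The integrals are defined pathwise, by parts. Almost surely, $\int f_k\,\dif B\to0$ while $\int f_k\,\dif G$ has a nonzero limit. These are properties of the two marginal laws, so in any coupling $G-B$ is almost surely not constant on $I$. Let $I$ range over the intervals with rational endpoints.
\end{proof}

\end{document}
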